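# A Short Proof for Bi-criteria Distributed Clustering via LSH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskara and Wijewardena showed that Euclidean $k$-means has a polylogarithmic bi-criteria approximation in about $\log_s n$ rounds of MapReduce, even when the memory $s$ of a machine is much smaller than $k$. Their result assumes that the optimum value is known up to a $\mathrm{poly}(n)$ factor. Under the same assumption, we give a short, self-contained proof. We hash the points into $O(k)$ bins using a Gaussian projection and a shifted grid, and output the first point of each bin in a random order. With constant probability, this gives $O(k\log n\log 2k)$ centers of cost $O(\log^2 n\log\log n)$ times the optimum. It takes $\lceil\log_s n\rceil+2$ rounds on machines that share their randomness and hold $O(s)$ points each, for $s\ge\log_2 n$. The analysis uses only expectations and union bounds, and the load balancing is deterministic.

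## 1. Introduction

A common way to cluster a large dataset is to summarize the data on each machine and then merge the summaries. A summary needs at least $k$ points, so this approach breaks down once $k$ exceeds the memory of a machine. Bhaskara and Wijewardena [BW18] got around this by using locality sensitive hashing (LSH) to divide the search for centers among the machines.

Their main result (Theorems 2 and 3 of [BW18]) assumes that the optimum is known up to a $\mathrm{poly}(n)$ factor. It finds $O(k\log n\log k)$ centers with approximation factor $O((\log n\log\log n)^2)$. It uses $\lceil\log_s n\rceil+2$ rounds and $\frac{nk}{s\min\{k,s\}}\,\mathrm{polylog}(n)$ machines. (We take these parameters, the model and the numbering from the abstract and supplementary proofs of [BW18], rather than from its main text.)

### 1.1. Our results

We prove the following theorem. The model is described in Section 2.

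**Theorem 1.** *Let $U$ consist of $n\ge4$ points in $\mathbb R^d$, and let $k\le n$. Suppose that the optimal $k$-means cost $\mathrm{OPT}>0$ is known up to a $\mathrm{poly}(n)$ factor. Let $1/\mathrm{poly}(n)\le\delta\le1/2$, and let $s$ be an integer with $\log_2 n\le s\le n$. There is a randomized MapReduce algorithm with the following properties.*

1. *It outputs $O(k\log n\log(k/\delta))$ points of $U$. With probability at least $1-\delta$, their cost is $O(\log^2n\log\log n)\cdot\mathrm{OPT}$.*
2. *It always runs in at most $\lceil\log_s n\rceil+2$ rounds, on $O\big(\frac{nk}{s\min\{k,s\}}\log^2n\big)$ machines that hold $O(s)$ points each.*

Taking $\delta$ to be a constant, or $1/\mathrm{poly}(k)$, recovers the result of [BW18], with an approximation factor smaller by $\log\log n$. Section 4.3, which is not needed for Theorem 1, shows that $O(k\log n)$ centers suffice for success probability $3/4$.

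We keep the outline of [BW18]. The two-step hashing, the radius scales, the adjusted radius of a cluster, and the separate counting of points near to and far from the optimal centers all come from that paper. Three changes shorten the proof.

**Following one point.** The original analysis needs the whole core of a cluster to receive one hash value, and then compares the core with the rest of its bin. We put the points in random order and follow only the first point of the core. It no longer matters whether the cluster is cut. We need only that the earlier points occupy $O(k)$ cells in expectation.

**A plain grid.** The original hash is a product of hashes, each of which covers space by a sequence of shifted lattices of balls. We use a single grid. We measure projected distances in $\ell_\infty$, where counting grid cells is immediate. Points that the projection stretches too much are counted together with the outliers.

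**Minima instead of samples.** The original implementation sends whole bins to groups of machines, and controls the load by pre-sampling and a Chernoff bound. The first point of a bin is a minimum, so each machine can discard all but one point per bin before sending anything.

### 1.2. Prior work

Our tools are standard. The first hash is the Gaussian LSH of Datar et al. [DIIM04], and the second is a universal hash [CW79]. The count of grid cells near a center in Lemma 2(b) is the calculation of Braverman et al. [BFLSY17, Lemma 2.2]; see [HSYZ18] for shifted grids in streaming $k$-means. Sampling by the smallest random label is min-wise hashing [BCFM00], and a smallest-label rule is used for parallel facility location in [CGJKV24]. Reducing locally before communicating is the "combiner" of [DG08].

Later work obtains much better approximations by longer arguments. Czumaj et al. [CGJKV24] achieve a constant factor with $(1+\mu)k$ centers, for fixed $\mu,\varepsilon>0$, using $n^{1+\varepsilon}\mathrm{poly}(d)$ total memory. They combine consistent hashing, a geometric aggregation primitive, a parallel facility location algorithm, and a reduction from clustering to facility location. Bhore et al. [BFOSS26] extend that approach to doubling metrics. Constant factors with exactly $k$ centers are obtained in [CKP26], by a primal-dual method, and in constant rounds in [CJJLW26], by rounding a fractional solution. We use none of these results, and we do not improve their approximation guarantees.

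## 2. Notation and Preliminaries

The cost of a set $S$ of centers is $\sum_{x\in U}\min_{y\in S}\|x-y\|^2$. Fix an optimal partition of $U$ into at most $k$ nonempty clusters $C_i$, with centroids $c_i$. We write $c(x)$ for the centroid of the cluster containing $x$. Let $\phi_i=\sum_{x\in C_i}\|x-c_i\|^2$, so that $\mathrm{OPT}=\sum_i\phi_i$. Expanding the square shows that for every $y$,

$$\sum_{x\in C_i}\|x-y\|^2=\phi_i+|C_i|\,\|y-c_i\|^2. \tag{1}$$

The *adjusted radius* $\rho_i$ of $C_i$ is defined by

$$\rho_i^2=\frac{2(\phi_i+\mathrm{OPT}/k)}{|C_i|},\qquad\text{so that}\qquad\sum_i|C_i|\rho_i^2\le4\,\mathrm{OPT}. \tag{2}$$

After rescaling, we may assume that $1\le\mathrm{OPT}\le f$ for a known $f=\mathrm{poly}(n)$. Then $1/n\le\rho_i\le2\sqrt f$ for all $i$.

Throughout, we use the parameters

$$t=\lceil\log_2(16n)\rceil,\qquad\lambda=2\sqrt{\ln(2t)},\qquad\alpha=4\lambda t+1,\qquad B=64k.$$

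Note that $\alpha^2=O(\log^2n\log\log n)$.

**The model.** As in [BW18], memory is counted in points, and the machines compute with real numbers and share their randomness. The input starts on $m=\lceil n/s\rceil$ machines, with at most $s$ points on each. In one round, a machine may store, send and receive $O(s)$ points, each tagged with $O(1)$ numbers. The output may remain distributed.

## 3. Two-Step Hashing

We hash points to cells, and then cells to bins. Fix a scale $r>0$, and let $w=2\lambda tr$.

### 3.1. From points to cells

Let $G$ be a $t\times d$ matrix of independent standard Gaussians, and let $u$ be an independent uniform point of $[0,w)^t$. The *cell* of a point $x$ is

$$H(x)=\lfloor(Gx+u)/w\rfloor\in\mathbb Z^t,$$

where the floor is taken in each coordinate. Distant points rarely share a cell.

**Lemma 1.** *If $\|x-y\|\ge2w$, then $\Pr[H(x)=H(y)]\le1/(16n)$.*

*Proof.* For the cells to agree, all $t$ coordinates of $G(x-y)$ must lie in $(-w,w)$. These coordinates are independent Gaussians of standard deviation at least $2w$, so their density is at most $1/(2w\sqrt{2\pi})$. Each therefore lies in $(-w,w)$ with probability less than $1/2$, and $2^{-t}\le1/(16n)$. ∎

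Next we show that, apart from some exceptional points, the data occupies few cells. Call $x\in U$ *stray* if $\|G(x-c(x))\|_\infty>\lambda r$.

**Lemma 2.** *In expectation, (a) there are at most $\mathrm{OPT}/r^2$ stray points, and (b) the other points occupy at most $3k$ cells.*

*Proof.* (a) Let $g_1,\dots,g_t$ be standard Gaussians. By Jensen's inequality,

$$\exp\Big(\tfrac14\,\mathbb E\max_jg_j^2\Big)\le\sum_j\mathbb E\,e^{g_j^2/4}=\sqrt2\,t.$$

Hence $\mathbb E\|Gv\|_\infty^2\le\lambda^2\|v\|^2$ for every $v$. By Markov's inequality, $x$ is stray with probability at most $\|x-c(x)\|^2/r^2$. Now sum over $x$.

(b) Fix $G$. It maps the non-stray points of $C_i$ into the cube $Gc_i+[-\lambda r,\lambda r]^t$, whose side is $w/t$. In each coordinate independently, the shifted grid cuts this cube in two with probability $1/t$, and otherwise does not cut it. So the cube meets $(1+1/t)^t<3$ cells in expectation. There are at most $k$ cubes. ∎

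### 3.2. From cells to bins

The *bin* of $x$ is $h(H(x))$. Here $h:\mathbb Z^t\to\{0,\dots,B-1\}$ is a random map, independent of $H$, under which any two distinct cells collide with probability $1/B$.

For a map with a short description, take $h(z)=\lfloor B\cdot\mathrm{frac}(a_0+\langle a,z\rangle)\rfloor$, with $(a_0,a)$ uniform in $[0,1)^{t+1}$. If $z\ne z'$, then $\langle a,z-z'\rangle$ is uniform modulo 1. The offset $a_0$ then makes $h(z)$ and $h(z')$ independent and uniform.

## 4. Approximation Algorithm

### 4.1. The algorithm

A **trial at scale $r$** has three steps.

1. Draw $H$ and $h$ as in Section 3.
2. Give each point of $U$ an independent uniform label in $[0,1]$. The labels order the points.
3. Output the first point of every nonempty bin.

The algorithm runs $\lceil\log_8(k/\delta)\rceil$ independent trials at each of the scales

$$r=2^j/n,\qquad j=0,1,\dots,\lceil\log_2(2n\sqrt f)\rceil,$$

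and returns the union of their outputs.

**Theorem 2.** *If $1\le\mathrm{OPT}\le f=\mathrm{poly}(n)$ and $0<\delta\le1/2$, the algorithm returns $O(k\log n\log(k/\delta))$ points. With probability at least $1-\delta$, their cost is at most $(1+16\alpha^2)\,\mathrm{OPT}$.*

### 4.2. Analysis

The theorem follows from a statement about one cluster and one trial.

**Lemma 3.** *If $r\ge\rho_i$, then with probability at least $7/8$, a trial at scale $r$ outputs a point within distance $\alpha r$ of $c_i$.*

*Proof.* Let $K$ be the set of points of $C_i$ within distance $r$ of $c_i$. At most $\phi_i/r^2\le|C_i|/2$ points of $C_i$ lie outside $K$. So $K$ is nonempty, and by (2),

$$\mathrm{OPT}/r^2\le k|C_i|/2\le k|K|. \tag{3}$$

Let $x$ be the first point of $K$. It is determined by the labels, which are independent of $H$ and $h$.

**Claim.** *In expectation, the points preceding $x$ occupy at most $4k$ cells.*

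No point of $K$ precedes $x$, and a given point outside $K$ does so with probability $1/(|K|+1)$. Being stray depends only on $G$. By Lemma 2(a) and (3), the expected number of stray points preceding $x$ is therefore at most $k$. By Lemma 2(b), the non-stray points add at most $3k$ cells in expectation. This proves the claim.

Now consider two bad events.

* *Some point preceding $x$ is in the bin of $x$ but not in its cell.* Given the labels and $H$, each cell other than $H(x)$ lands in the bin of $x$ with probability $1/B$. By the claim, this event has probability at most $4k/B=1/16$.
* *Some point of $U$ in the cell of $x$ is at distance at least $2w$ from $x$.* Given the labels, Lemma 1 and a union bound show that this event has probability at most $1/16$.

Suppose neither event occurs, and let $y$ be the point output from the bin of $x$. Then $y$ equals or precedes $x$, so it lies in the cell of $x$. Hence $\|y-c_i\|\le2w+r=\alpha r$. ∎

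*Proof of Theorem 2.* There are $O(\log n\log(k/\delta))$ trials, and each outputs at most $64k$ points.

For each $i$, one of the scales, say $r_i$, lies in $[\rho_i,2\rho_i]$. By (2),

$$\sum_i|C_i|r_i^2\le16\,\mathrm{OPT}. \tag{4}$$

By Lemma 3, the probability that no trial at scale $r_i$ outputs a point within $\alpha r_i$ of $c_i$ is at most $\delta/k$. So with probability at least $1-\delta$, every cluster has such a point. By (1) and (4), the cost is then at most

$$\sum_i\big(\phi_i+|C_i|\alpha^2r_i^2\big)\le(1+16\alpha^2)\,\mathrm{OPT}.\qquad∎$$

### 4.3. Dropping the repetitions

Lemma 3 holds at every scale above $\rho_i$, so the larger scales can take the place of the repetitions.

**Proposition.** *Suppose $1\le\mathrm{OPT}\le f=\mathrm{poly}(n)$. Add $\ell=\lceil\log_8(8k)\rceil$ further scales at the top, and run just one trial per scale. This outputs $O(k\log n)$ points, whose cost is at most $(1+256\alpha^2)\,\mathrm{OPT}$ with probability at least $3/4$.*

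*Proof.* For the analysis, continue the sequence of independent trials through all larger scales. Let $J_i$ be the least $j\ge0$ for which the trial at scale $2^jr_i$ outputs a point within $\alpha2^jr_i$ of $c_i$. Lemma 3 gives $\Pr[J_i\ge j]\le8^{-j}$, so $\mathbb E\,4^{J_i}\le\sum_{j\ge0}2^{-j}=2$.

By (4) and Markov's inequality, $\sum_i|C_i|4^{J_i}r_i^2\le256\,\mathrm{OPT}$ with probability at least $7/8$. With probability at least $1-k8^{-\ell}\ge7/8$, every $J_i$ is less than $\ell$, so the trials in question are actually run. When both events hold, (1) gives the bound. ∎

## 5. Distributed Implementation

It remains to compute the first point of every bin. The following theorem, together with Theorem 2, proves Theorem 1.

**Theorem 3.** *Let $\log_2n\le s\le n$. Any $T=O(\log^2n)$ trials can be run in $\lceil\log_sn\rceil+2$ rounds, on $O\big(T\frac{nk}{s\min\{k,s\}}\big)$ machines that hold $O(s)$ points each.*

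*Proof.* **One trial.** The maps $H$ and $h$ come from the shared randomness, and take the space of $O(t)=O(s)$ points. Each of the $m$ input machines labels its points, computes their bins, and keeps only its own first point in each bin.

For each bin, take a tree with fan-in at most $s$ whose leaves are the input machines, formed by grouping the nodes of each level $s$ at a time. Its depth is $\lceil\log_sm\rceil=\lceil\log_sn\rceil-1$. We process one level per round: each node passes to its parent the point of smallest label that it holds for this bin, if any. The root ends up with the first point of the bin. An input machine sends at most $s$ points over all the trees together, and every other node receives at most $s$ points.

If $m\ge s$, each tree has at most $\lceil m/s\rceil\le2m/s$ nodes on any level above the leaves. We give each node a machine, and reuse the machines from level to level. If $m<s$, each tree has at most one node above the leaves. This node receives at most $m$ points, so one machine can serve $\lfloor s/m\rfloor\ge s/(2m)$ trees. In both cases, the number of machines is at most

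$$m+\Big\lceil\frac{2Bm}{s}\Big\rceil=O\Big(\frac ns+\frac{nk}{s^2}\Big)=O\Big(\frac{nk}{s\min\{k,s\}}\Big).$$

**All trials.** The trials run in parallel on separate machines, so we first make $T$ copies of each input machine. Let $b=\lceil\sqrt T\rceil=O(s)$. The copying takes three rounds.

1. The input machine splits its data into $b$ pieces of at most $\lceil s/b\rceil$ points, and sends each piece to its own helper machine.
2. Each helper sends its piece to $b$ new helpers.
3. The $b$ new holders of a piece each send it to $b$ destinations, so that each of $b^2\ge T$ destinations receives every piece once.

No machine sends or receives more than $b\lceil s/b\rceil\le s+b=O(s)$ points in a round, and the copying uses $O(Tm)$ machines. The total number of rounds is $3+(\lceil\log_sn\rceil-1)=\lceil\log_sn\rceil+2$. ∎
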